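# Adrift or at Anchor: What Dynamic Labels Remember in Preference Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic labels replace each preference label by a moving average of the model's own predictions. Rashidinejad and Tian (2024) combine them with a supervised fine-tuning (SFT) term in POWER-DL, with the aim of learning from well-covered data while keeping the initial model elsewhere. We ask how much of the labels and of the initial model is left when training converges. With any positive SFT weight, the POWER-DL flow is an EM algorithm for an objective in which neither appears. For softmax policies and responses longer than the temperature $\beta$, its limit depends only on the response lengths and on how often each pair was compared. We then give the SFT term a dynamic label of its own and analyze the resulting flow for arbitrary smooth, nonconvex models. An exact energy identity shows that it always converges exponentially fast. Data of total weight $\varepsilon$ move the entire trajectory by $O(\varepsilon)$, and we determine the worst-case factor up to numerical constants. Under a nondegeneracy condition, the flow tracks ordinary training with the poorly covered data deleted. In linear models it is exactly weight decay, while in nonlinear models no penalty can reproduce it in general.

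## 1 Introduction

Offline preference data cover some choices well and others barely at all. Rashidinejad and Tian (2024) distinguish two resulting failures. In Type I Reward Hacking, a poorly covered bad choice is promoted. In Type II, a poorly covered good choice is demoted and the initial model gets worse. Their algorithm POWER-DL addresses the first with a length-weighted SFT term and the second with *dynamic labels*, which drift toward the model's current predictions.

Once the labels move, the human preferences are only an initial condition of a dynamical system, just like the initial model. This raises a question: **what does the system remember of its initial condition?** The existing analyses of these preference dynamics treat one isolated pair, over a finite horizon, without the SFT term (Zhu et al., 2024; Rashidinejad and Tian, 2024). The latter paper leaves general function approximation open. We obtain the following answers.

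**POWER-DL forgets both the labels and the initial model.** In every smooth model, its limit points are critical points of an objective that contains no labels. For softmax policies, we prove global convergence to the unique maximizer on every comparison graph (Theorem 1). On a single pair, this maximizer prefers the shorter response (Corollary 1).

**One more label per sample restores memory.** When every term of the loss has a dynamic label, the flow satisfies an exact energy identity. It converges exponentially fast, inside an explicit ball around the initial model, with no convexity or width assumption (Theorem 2).

**Poorly covered data have bounded influence in every smooth model.** We prove a dimension-free bound that holds for all time, with a matching lower bound (Theorem 3). We also show that the flow imitates an oracle that deletes the poorly covered data (Theorem 4).

**Dynamic labels are a penalty in linear models, but not in general.** They equal weight decay toward the initialization when the logits are linear (Proposition 1). In a one-parameter nonlinear model, every penalized estimator that learns what they learn is discontinuous in the data (Proposition 2).

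## 2 Background and Problem Formulation

### 2.1 The POWER Objective

The data are finitely many comparisons $i$. Each has a prompt $x_i$, distinct responses $y_i^1,y_i^0$, an empirical frequency $\mu_i>0$, and a label $l_i\in[0,1]$, the fraction of votes for $y_i^1$. Our results hold for every realization of the labels.

The policy $\pi_\theta$ is positive and smooth in $\theta\in\mathbb R^d$. Define scores, logits and predictions by
$$h_\theta(x,y)=s(y)\log\pi_\theta(y|x)+b(x,y),\qquad f_i=h_i^1-h_i^0,\qquad p_i=\sigma(f_i),$$
where $s>0$, $h_i^j=h_\theta(x_i,y_i^j)$, and $\sigma$ is the sigmoid. POWER uses $s=b=\beta/|y|$, where $|y|$ is the response length. DPO+SFT (Liu et al., 2024) uses $s=\beta$ and $b=-\beta\log\pi_{\rm ref}$.

Let $\mathrm{kl}$ be the Bernoulli relative entropy. For soft labels $q$, put
$$D(q,\theta)=\sum_i\mu_i\,\mathrm{kl}\big(q_i\,\|\,p_i(\theta)\big),\qquad \mathcal L_\eta(q,\theta)=D(q,\theta)-\eta\sum_i\mu_i\big[q_ih_i^1+(1-q_i)h_i^0\big].$$
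Up to terms free of $\theta$, $\mathcal L_\eta$ is the POWER-DL loss with SFT weight $\eta$.

### 2.2 Dynamic Labels

As in the earlier analyses, we work in continuous time. Let $\alpha$ be the learning rate, $\gamma>0$ the label update rate, and $\lambda=\gamma/\alpha$. After rescaling time, POWER-DL is
$$\dot\theta=-\nabla_\theta\mathcal L_\eta(q,\theta),\qquad \dot q=\lambda\big(p(\theta)-q\big),\qquad q|_{t=0}=l,\tag{1}$$
started from the initial model $\theta_0$.

In the notation of Rashidinejad and Tian, $q=\hat\mu_{1\succ0}l_t+\hat\mu_{0\succ1}(1-l_t)$, and their stationary label is $q=p$. Their pseudocode omits $\beta$ inside the sigmoid of the label update. We keep it, so that the target label is stationary for the preference term. The two versions agree at $\beta=1$; see also Remark 2.

## 3 Forgetting in POWER-DL

Define
$$F(\theta)=\sum_i\mu_i\log\big(e^{h_i^1}+e^{h_i^0}\big).$$
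This function does not involve the labels. Substituting
$$h_i^1=\log p_i+\log(e^{h_i^1}+e^{h_i^0}),\qquad h_i^0=\log(1-p_i)+\log(e^{h_i^1}+e^{h_i^0})$$
into the SFT term gives
$$\mathcal L_\eta(q,\theta)=(1+\eta)D(q,\theta)-\eta F(\theta)+(\text{a function of }q).\tag{2}$$
This is a weighted form of the free energy of EM (Neal and Hinton, 1998). POWER-DL treats the winner of each comparison as missing data, and the human label is only its first guess.

Call a response *covered* for a prompt if it appears in a comparison for that prompt. Since $F$ depends on $\theta$ only through the policy, we also write $F(\pi)$. Policies are considered only on the prompts in the data.

**Theorem 1 (POWER-DL Forgets).** *Let $\eta,\lambda>0$, and let $l$ and $\theta_0$ be arbitrary.*

1. *(Any model.) The flow (1) exists for all time, and every limit point of $\theta_t$ is a critical point of $F$.*

*Suppose further that the response sets are finite, that $\pi_\theta(\cdot|x)=\mathrm{softmax}\,z_\theta(x,\cdot)$, and that $s(y)<1$ for every covered response.*

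2. *(Overparameterized models.) Suppose the eigenvalues of $\nabla z\,\nabla z^\top$, where $\nabla z$ is the Jacobian of all the logits $z_\theta(x,y)$, stay in a compact subset of $(0,\infty)$ along the trajectory. Then $\pi_{\theta_t}$ converges, and its limit is the unique maximizer of $F$ among policies with the same support. So the limit belongs to a finite list determined by $F$.*
3. *(Softmax policies.) If $z_\theta=\theta$, then $\pi_{\theta_t}$ converges to the unique global maximizer $\pi^\flat$ of $F$. Its support is exactly the set of covered responses.*

The proof is in Appendix C. For POWER, the condition $s<1$ says that responses have more than $\beta$ tokens. The experiments of Rashidinejad and Tian use $\beta\le20$.

**Corollary 1 (The Shorter Response Wins).** *In the setting of Theorem 1(3), suppose that a prompt has a single compared pair $y,y'$, compared any number of times. For POWER with $\beta<|y|<|y'|$,*
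$$\frac{\pi^\flat(y|x)}{\pi^\flat(y'|x)}>\frac{|y'|}{|y|}.$$
*For DPO+SFT with $\beta<1$, the limit on the pair is proportional to $\pi_{\rm ref}^{-\beta/(1-\beta)}$, which reverses the reference model's ranking.*

For example, let the longer response have true reward $1$ and the shorter one reward $0$. The limiting value under POWER-DL is less than $|y|/(|y|+|y'|)$, even with unlimited data and a nearly optimal initial model.

**Remark 1 (Threshold and time scale).** Consider a softmax policy on just two responses, with common $s$ and $b$. At $s=1$, $F$ is constant and (1) is a rescaled $\eta=0$ flow. Its limit depends on $l$ and $\theta_0$ by Proposition 1 below. So $s<1$ cannot be weakened to $s\le1$.

For $s<1$, the slow rate of the linearization at $\pi^\flat$ is within a factor $2$ of
$$\frac{\lambda\eta(1-s)}{s+\eta+2\lambda/s}.$$
Forgetting therefore takes at least of order $(s+\eta)/(\eta\gamma)$ label updates, which is about $300$ for $s=0.03$, $\eta=10^{-3}$ and $\gamma=0.1$. Theorem 1 is consistent with good results after a few epochs.

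**Remark 2 (Other variants).** Part 1 also holds, with a different label-free $F$, if $\beta$ is omitted from the label update. If the SFT term keeps the original labels, the limit points are critical points of the SFT loss alone, so the preference term drops out. Both claims follow from Lemma 1 in Appendix C.

## 4 Against Forgetting: Dynamic Labels on Every Term

### 4.1 Fully Dynamic POWER

The failure above occurs because the labels can cancel only part of the gradient, and the remainder eventually takes over. To fix this, we write the SFT term as a binary log-loss in its own right. Each of the $N$ samples $(x,y^+,y^-)$ contributes two *terms*:

| Term | Prediction $p_i=\sigma(f_i)$ | Label $l_i$ | Weight $\mu_i$ |
|---|---|---|---|
| Preference | $\sigma\big(h_\theta(x,y^+)-h_\theta(x,y^-)\big)$ | $1$ | $1/N$ |
| SFT | $\pi_\theta(y^+\mid x)^{1/\lvert y^+\rvert}$ | $1$ | $\eta\beta/N$ |

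Reading the length-normalized likelihood as a Bernoulli probability is borrowed from ORPO (Hong et al., 2024). With these terms, $L(\theta):=D(l,\theta)$ is exactly the POWER loss. Making all of the labels dynamic costs one extra scalar per sample and gives
$$\dot\theta=-\nabla_\theta D(q,\theta),\qquad\dot q=\lambda\big(p(\theta)-q\big),\qquad q|_{t=0}=l.\tag{3}$$

From now on, the $f_i:\mathbb R^d\to\mathbb R$ are arbitrary smooth functions and $l_i\in[0,1]$. We allow $\mu_i\ge0$ and normalize so that $\sum_i\mu_i\le1$. The results thus also cover POWER-DL with $\eta=0$ and the iterative data smoothing of Zhu et al. (2024).

### 4.2 An Energy Identity

Write $p_t=p(\theta_t)$, and let $\Lambda_t=\int_0^t\|\dot\theta_\tau\|\,d\tau$ be the length of the path.

**Theorem 2 (Energy Identity).** *The flow (3) exists for all time and satisfies*
$$L(\theta_t)+\lambda\int_0^te^{\lambda\tau}D(p_\tau,\theta_t)\,d\tau+\int_0^te^{\lambda\tau}\|\dot\theta_\tau\|^2\,d\tau=L(\theta_0).\tag{4}$$
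*Consequently $\theta_t$ converges to some $\theta_\infty$, and*
$$L(\theta_t)+\lambda\Lambda_t^2\le L(\theta_0),\qquad\|\theta_t-\theta_\infty\|\le\sqrt{L(\theta_0)/\lambda}\;e^{-\lambda t/2}.$$
*In discrete time, let $\gamma\in(0,1)$ and $q_{t+1}=(1-\gamma)q_t+\gamma p_{t+1}$, starting from $l$. For any model class and any optimizer with $D(q_t,\theta_{t+1})\le D(q_t,\theta_t)$,*
$$L(\theta_t)+\sum_{\tau=1}^t\gamma(1-\gamma)^{-\tau}D(p_\tau,\theta_t)\le L(\theta_0).\tag{5}$$

The proof is in Appendix D. The identity shows that dynamic labels penalize divergence from all past predictions, with exponentially growing weights. The loss on the *original* labels never exceeds its initial value, although those labels are being overwritten. By (5) and Pinsker's inequality, predictions on the data converge geometrically under any descent method. Ordinary gradient flow on a smooth loss need not converge at all (Absil et al., 2005).

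**Proposition 1 (Linear Models).** *If every $f_i$ is affine, then (3) satisfies $\dot\theta=-\nabla L(\theta)-\lambda(\theta-\theta_0)$. Hence $\theta_\infty$ minimizes $L(\theta)+\frac\lambda2\|\theta-\theta_0\|^2$.*

**Remark 3 (Comparison with the single-pair analysis).** The invariant behind Proposition 1 appears, for one pair, in the proof of Theorem 2 of Rashidinejad and Tian. It forces the limiting margin to satisfy $\mu(l-\sigma(d_\infty))=\lambda(d_\infty-d_0)$. So $\sigma(d_\infty)\ne l$ unless $\sigma(d_0)=l$, and the high-coverage bound of that theorem cannot hold for arbitrarily large $T$. Theorem 4 identifies the error that remains.

## 5 Against Poor Coverage: Guarantees for General Models

When parameters are shared, well-covered data move every prediction. We therefore cannot ask that poorly covered pairs stay at their initial values. We ask instead that poorly covered data have little effect on the trained model.

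### 5.1 Bounded Influence

**Theorem 3 (Influence Is Bounded for All Time).** *Suppose $\|\nabla f_i\|\le G$ and $\|\nabla^2f_i\|_{\rm op}\le H$ everywhere. Let $\theta_t$ and $\tilde\theta_t$ solve (3) from the same $\theta_0$ with weights $\mu$ and $\tilde\mu$, each having initial loss at most $L_0$. Then*
$$\sup_{t\ge0}\|\theta_t-\tilde\theta_t\|\le\frac{2G}{\lambda}\exp\Big(\frac{3H\sqrt{L_0}}{\lambda}\Big)\,\|\mu-\tilde\mu\|_1.$$
*For all $G,H,\lambda>0$ and $L_0\in(0,1]$, the factor multiplying $\|\mu-\tilde\mu\|_1$ cannot be replaced by anything smaller than*
$$\frac{G}{4\lambda}\exp\Big(\frac{H\sqrt{L_0}}{4\lambda}\Big).$$
*For static labels with weight decay $\lambda$ toward $\theta_0$, no finite factor works once $\lambda<H\sqrt{L_0}/2$.*

The proof is in Appendix E. Zero weights are allowed, so the theorem covers adding, deleting and relabeling data. At $H=0$ it recovers the $G/\lambda$ sensitivity of ridge-penalized convex problems. Nonconvexity enters only through the number $H\sqrt{L_0}/\lambda$.

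Replacing one of $N$ samples changes the weights by at most $2/N$ in $\ell_1$. If each sample has initial loss at most $L_0$, the flow is therefore uniformly stable (Bousquet and Elisseeff, 2002) at rate $O(1/N)$, independently of the dimension and the training time.

### 5.2 Imitating the Deletion Oracle

Let $S$ be a set of well-covered terms, and let $D_S$ and $L_S$ be the sums over $S$. An oracle that knows $S$ would discard the other terms and run $\dot\theta^\circ_t=-\nabla L_S(\theta_t^\circ)$ from $\theta_0$.

**Definition 1 (Regular Limit).** The oracle has a *regular limit* $\theta^\circ$ if $\theta_t^\circ\to\theta^\circ$ and both of the following hold.

- Near $\theta^\circ$, we have $f_i=g_i\circ\Phi$ for all $i\in S$, where $g_i$ and $\Phi$ are smooth, $\Phi$ maps to $\mathbb R^k$, and its Jacobian has rank $k$.
- The Hessian of $z\mapsto\sum_{i\in S}\mu_i\,\mathrm{kl}(q_i\|\sigma(g_i(z)))$ at $\Phi(\theta^\circ)$ is positive definite for both $q=l$ and $q=p(\theta^\circ)$.

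This covers overparameterized models in which the gradients $\nabla f_i(\theta^\circ)$, $i\in S$, are independent: take $\Phi=(f_i)_{i\in S}$. It also covers nondegenerate local minima with nonsingular Fisher information: take $\Phi$ to be the identity. Nothing is assumed about the landscape between $\theta_0$ and $\theta^\circ$.

**Theorem 4 (Dynamic Labels Imitate Deletion).** *Suppose the oracle has a regular limit, and fix $G$. There are $c,C>0$, depending only on $G$, $\theta_0$ and the terms in $S$, with the following property. Add any number of terms with arbitrary labels, gradients bounded by $G$, and total weight at most $\varepsilon$. If $\lambda\le c$ and $\varepsilon\le c\lambda$, then the flow (3) on all the data satisfies*
$$\sup_{t\ge0}\|\theta_t-\theta^\circ_t\|\le C\Big(\lambda+\frac\varepsilon\lambda\Big).$$

The proof is in Appendix F. For $\varepsilon\ll\lambda\ll1$, the algorithm learns the well-covered data and ignores the rest, without being told which is which. The bound is on the parameters, so it also controls unseen prompts. For fully dynamic POWER, the oracle is POWER trained on the well-covered samples.

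Both error terms are needed. Take $f_1=\theta^{(1)}$ and $f_2=\theta^{(2)}$, weights $1/2$ and $\varepsilon$, labels $3/4$ and $1$, $\theta_0=0$, and $S=\{1\}$. Proposition 1 gives limiting errors of order $\lambda$ and $\varepsilon/\lambda$ in the two coordinates. With static labels, the second coordinate diverges.

### 5.3 No Penalty Does the Same

Rashidinejad and Tian argue that dynamic labels differ from divergence penalties. Proposition 1 shows that in linear models they are a Euclidean penalty. In nonlinear models they can differ from every penalty.

**Proposition 2 (Separation from All Penalties).** *Let $f(\theta)=\frac14(\cos\theta,\sin\theta)$, $\mu=(\frac12,\frac12)$ and $\theta_0=0$. For $k\in\{-1,0,1\}$, let $l^k=p(2\pi k/3)$. Say that an estimator $\hat\theta:[0,1]^2\to\mathbb R$ learns if $|\hat\theta(l^k)-2\pi k/3|\le0.1$ for each $k$.*

1. *For all small $\lambda$, the limit $l\mapsto\theta_\infty$ of (3) learns and is Lipschitz.*
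2. *If $\hat\theta$ learns and always minimizes $L+\Omega$, for some function $\Omega$ that does not depend on $l$, then $l\mapsto f(\hat\theta(l))$ is discontinuous.*

The proof is in Appendix F.

## 6 Discussion

What dynamic labels remember depends on whether they can cancel the whole gradient. If they can, training converges in every smooth model, and small parts of the data have small influence. If a term is left over, the possible limits are the critical points of that term, however small its weight. In POWER-DL, the leftover term contains no preference information.

Apart from (5), our results concern the continuous-time flow, and we have not tested fully dynamic POWER experimentally. The guarantees control the effect of poorly covered data. They do not prevent the SFT term on well-covered data from demoting unseen responses, and they do not show that dynamic labels outperform well-tuned early stopping.

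## References

- Absil, Mahony, Andrews (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*
- Agarwal, Kakade, Lee, Mahajan (2021). On the theory of policy gradient methods. *JMLR.*
- Bousquet, Elisseeff (2002). Stability and generalization. *JMLR.*
- Chen, He, Jordan, Yao (2026). How sampling shapes LLM alignment: From one-shot optima to iterative dynamics. arXiv:2602.12180.
- Dong, Hou, Lu, Zhang (2019). Distillation ≈ early stopping? arXiv:1910.01255.
- Farghly, Rebeschini (2021). Time-independent generalization bounds for SGLD in non-convex settings. *NeurIPS.*
- Hardt, Recht, Singer (2016). Train faster, generalize better. *ICML.*
- Hong, Lee, Thorne (2024). ORPO: Monolithic preference optimization without reference model. *EMNLP.*
- Huang, Zhang, Zhang (2022). Self-adaptive training: Bridging supervised and self-supervised learning. *IEEE TPAMI.*
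- Jin, Ghahramani (2002). Learning with multiple labels. *NeurIPS.*
- Laine, Aila (2017). Temporal ensembling for semi-supervised learning. *ICLR.*
- Liu et al. (2024). Provably mitigating overoptimization in RLHF: Your SFT loss is implicitly an adversarial regularizer. *NeurIPS.*
- Mobahi, Farajtabar, Bartlett (2020). Self-distillation amplifies regularization in Hilbert space. *NeurIPS.*
- Neal, Hinton (1998). A view of the EM algorithm that justifies incremental, sparse, and other variants. In *Learning in Graphical Models.*
- Rashidinejad, Tian (2024). Sail into the headwind: Alignment via robust rewards and dynamic labels against reward hacking. arXiv:2412.09544.
- Richards, Kuzborskij (2021). Stability and generalisation of gradient descent for shallow neural networks without the neural tangent kernel. *NeurIPS.*
- Shalev-Shwartz (2016). SDCA without duality, regularization, and individual convexity. *ICML.*
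- Xu, Seyfioglu, Bouyarmane (2026). Margin dynamics for large language model alignment. arXiv:2611.21766.
- Zhu, Jordan, Jiao (2024). Iterative data smoothing: Mitigating reward overfitting and overoptimization in RLHF. arXiv:2401.16335.

## Appendix A: Additional Notation

Write
$$e_i=q_i-p_i,\qquad J_i=\nabla f_i,\qquad c_i=\sigma'(f_i)\le\tfrac14,\qquad\bar e=\sum_i\mu_i|e_i|.$$
Then $\nabla_\theta D=-\sum_i\mu_ie_iJ_i$. Solving the label equation gives
$$q_t=e^{-\lambda t}\Big(l+\lambda\int_0^te^{\lambda\tau}p_\tau\,d\tau\Big),\tag{6}$$
so all labels lie in $(0,1)$ for $t>0$. For such $t$, Pinsker's inequality gives
$$\langle\nabla_qD,\dot q\rangle=-\lambda\sum_i\mu_i\big[\mathrm{kl}(q_i\|p_i)+\mathrm{kl}(p_i\|q_i)\big]\le-\lambda D-2\lambda\sum_i\mu_ie_i^2.\tag{7}$$
In the proofs, $c$ and $C$ denote positive constants that may change between lines.

## Appendix B: Related Work

**Moving labels.** The closest works are Zhu et al. (2024) and Rashidinejad and Tian (2024), who analyze (3) for one pair. Moving-average targets go back at least to Laine and Aila (2017). Huang et al. (2022) prove their convergence for linear least squares. Dong et al. (2019) and Mobahi et al. (2020) study related self-distillation schemes in kernel regimes. We know of no earlier convergence or influence theorem for this flow in arbitrary smooth models, and no earlier analysis of it with an SFT term.

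**Other alignment dynamics.** Xu et al. (2026) study margins under fixed and smoothed labels. Chen et al. (2026) study feedback through the sampling and reference policies.

**Stability in nonconvex training.** The nonconvex bound of Hardt et al. (2016) uses decaying step sizes and grows with training time. Farghly and Rebeschini (2021) obtain time-independent bounds using Langevin noise and dissipativity. Summable step sizes also give such bounds, by limiting the total training time. Theorem 3 concerns a deterministic flow with a constant learning rate.

**Borrowed ideas.** Bounding negative curvature by the residual appears in Richards and Kuzborskij (2021). The linear invariant is analogous to the primal–dual relation in dual-free SDCA (Shalev-Shwartz, 2016). For $s=1$ and constant $b$, $F$ is the candidate-set likelihood of Jin and Ghahramani (2002). Our exclusion of boundary limits uses the conserved sum of logits, as in the softmax analysis of Agarwal et al. (2021).

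## Appendix C: Proofs for Forgetting

### C.1 The Leftover Term Determines the Limit Points

**Lemma 1.** *Let $\kappa>0$, and let $U$ be smooth and bounded below. Consider $\dot\theta=-\nabla_\theta(\kappa D+U)$ and $\dot q=\lambda(p-q)$. The solution exists for all time, $U(\theta_t)$ is bounded, and*
$$\int_0^\infty\Big(\|\dot\theta\|^2+\sum_i\mu_ie_i^2\Big)dt<\infty.\tag{8}$$
*Every limit point of $\theta_t$ is a critical point of $U$.*

*Proof.* By (7), $V=\kappa D+U$ satisfies $\dot V\le-\|\dot\theta\|^2-2\kappa\lambda\sum_i\mu_ie_i^2$. Since $V\ge U\ge\inf U$, this gives (8) and the bound on $U$. It also gives $\|\theta_t-\theta_0\|\le C\sqrt t$, so the solution does not blow up.

Suppose $\theta_{t_n}\to\bar\theta$ with $t_n\to\infty$. Pass to a subsequence along which $q_{t_n}\to\bar q$. By (8) and continuous dependence on initial conditions, the solution started at $(\bar\theta,\bar q)$ has $\dot\theta=0$ and $\mu_ie_i=0$ on $[0,1]$. Hence $\nabla_\theta D=0$ there, and so $\nabla U(\bar\theta)=0$. ∎

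### C.2 Proof of Theorem 1

**Part 1.** $F$ is bounded above because $\pi\le1$. Apply Lemma 1 to (2), with $\kappa=1+\eta$ and $U=-\eta F$.

**Part 2.** Fix a prompt. For a response $a$ in comparison $i$, let $q_{ia}$ and $p_{ia}$ be the label and the predicted probability that $a$ wins. Define
$$A_a=s_a\sum_{i\ni a}\mu_i\big[(1+\eta)q_{ia}-p_{ia}\big],\qquad B_a=s_a\sum_{i\ni a}\mu_ip_{ia},$$
and let $A$ and $B$ be their sums over the responses of this prompt. Then $B>0$, and $B_a=\pi_a\,\partial F/\partial\pi_a$ whenever $\pi_a>0$. The negative derivative of $\mathcal L_\eta$ in the logit $z_a$ is
$$R_a=A_a-\pi_aA.$$

Let $R$ collect these entries over all prompts. It is bounded, and $\dot\theta=\nabla z^\top R$. The upper eigenvalue bound makes $\dot z$ bounded, so $R$ and $e$ are Lipschitz in time. The lower bound and (8) make them square integrable. Hence $R\to0$ and $e\to0$.

Let $\bar\pi$ be a limit point of the policies. Each summand of $F$ is bounded above, and $F$ is bounded below along the trajectory. So no comparison has $\bar\pi=0$ on both of its responses, and each $p_{ia}$ is continuous at $\bar\pi$. Passing to the limit in $R_a$ gives
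$$B_a(\bar\pi)=\bar\pi_aB(\bar\pi)\quad\text{for every }a.$$
Uncovered responses have $B_a=0$, and hence $\bar\pi_a=0$. On the support of $\bar\pi$, all partial derivatives of $F$ for this prompt equal $B(\bar\pi)$. Thus $\bar\pi$ is a critical point of $F$ on the face defined by its support.

Since $0<s_a<1$, the function $e^{b_a}\pi_a^{s_a}$ is strictly concave. The logarithm is concave and strictly increasing, so $F$ is strictly concave in the covered coordinates wherever it is finite. Therefore $\bar\pi$ is the unique maximizer on its face. There are finitely many faces, and the limit set of a continuous curve in a compact set is connected. So the policies converge.

**Part 3.** Now $\dot\theta_a=A_a-\pi_aA$, and the prompts decouple. Let $P$ be the support of the limit $\bar\pi$ for one prompt. Suppose some covered response $a$ lies outside $P$. We derive a contradiction in three steps.

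*Covered responses outside $P$.* The label equation gives
$$\frac d{dt}\Big(\theta_a+\frac{(1+\eta)s_a}{\lambda}\sum_{i\ni a}\mu_iq_{ia}\Big)=\eta B_a-\pi_aA.$$
We have $B_a\ge c\pi_a^{s_a}$ and $|A|\le C$. Since $\pi_a\to0$ and $s_a<1$, the right side is eventually at least $c\pi_a^{s_a}$. The labels are bounded, so
$$\theta_a(t)\ge c\int_0^t\pi_a^{s_a}\,d\tau-C.\tag{9}$$
In particular, the logit of every covered response outside $P$ is bounded below.

*Uncovered responses.* If $u$ is uncovered, then $\dot\theta_u=-\pi_uA$, and $A\to\eta B(\bar\pi)>0$. So $\theta_u$ is bounded above, and $\pi_u/\pi_a=e^{\theta_u-\theta_a}$ is bounded. It follows that
$$\theta_u(t)\ge-C\int_0^t\pi_a\,d\tau-C.$$

*The normalizer.* Let $Z=\sum_ve^{\theta_v}$. The sum $\sum_v\theta_v$ is conserved, and $\theta_v=\log Z+O(1)$ for $v\in P$. Therefore
$$|P|\log Z=-\sum_{v\notin P}\theta_v+O(1)\le C\int_0^t\pi_a\,d\tau+C.$$

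Combining this with (9),
$$\log\pi_a(t)=\theta_a(t)-\log Z\ge\int_0^t\big(c\pi_a^{s_a}-C\pi_a\big)d\tau-C.$$
The integrand is eventually positive, so $\log\pi_a$ is bounded below. This contradicts $\pi_a\to0$.

Hence $P$ is the set of all covered responses. Moving mass from uncovered to covered responses strictly increases $F$, so the maximizer on this face is the unique global maximizer. ∎

### C.3 Proofs of Corollary 1 and the Remarks

**Corollary 1.** Put $s=\beta/|y|$ and $s'=\beta/|y'|$, so $s>s'$. The limit $(\pi,\pi')$ maximizes the concave function $(e\pi)^s+(e\pi')^{s'}$ subject to $\pi+\pi'=1$. Its derivative in $\pi$ at $1/2$ is $2[s(e/2)^s-s'(e/2)^{s'}]>0$, so $\pi>1/2$. Then $(e\pi)^s>(e\pi)^{s'}>(e\pi')^{s'}$, and the first-order condition gives
$$\frac\pi{\pi'}=\frac s{s'}\cdot\frac{(e\pi)^s}{(e\pi')^{s'}}>\frac{|y'|}{|y|}.$$
For DPO+SFT, the first-order condition says that $\pi^{\beta-1}\pi_{\rm ref}^{-\beta}$ is equal on the two responses. ∎

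**Remark 1.** With $\mu=1$, the difference $d$ of the two logits satisfies
$$\dot d=2s\big[(1+\eta)q-\sigma(sd)-\eta\sigma(d)\big],\qquad\dot q=\lambda\big(\sigma(sd)-q\big).$$
The Jacobian at $(0,\frac12)$ has real negative eigenvalues, determinant $\lambda s\eta(1-s)/2$, and trace $-\lambda-s(s+\eta)/2$. The smaller rate lies between $\det/|\mathrm{tr}|$ and twice that value.

**Remark 2.** For static SFT labels, apply Lemma 1 with $\kappa=1$ and $U$ equal to the SFT term. If the label update uses $\sigma(f_i/\beta)$, define $D$ with these predictions and take $\kappa=(1+\eta)\beta$ and
$$U=\sum_i\mu_i\Big[\log\big(e^{h_i^1}+e^{h_i^0}\big)-(1+\eta)\beta\log\big(e^{h_i^1/\beta}+e^{h_i^0/\beta}\big)\Big].$$
Each bracket is at least $-\eta\max(h_i^1,h_i^0)-(1+\eta)\beta\log2$, so $U$ is bounded below.

## Appendix D: Proofs for the Energy Identity

### D.1 Proof of Theorem 2

Global existence is Lemma 1 with $U=0$. Define
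$$\Psi_t(\theta)=L(\theta)+\lambda\int_0^te^{\lambda\tau}D(p_\tau,\theta)\,d\tau.$$
Up to a term free of $\theta$, $D(q,\theta)$ is affine in $q$. So (6) gives $\nabla\Psi_t(\theta)=e^{\lambda t}\nabla_\theta D(q_t,\theta)$. The partial time derivative of $\Psi_t$ at $\theta=\theta_t$ is $\lambda e^{\lambda t}D(p_t,\theta_t)=0$. Hence
$$\frac d{dt}\Psi_t(\theta_t)=-e^{\lambda t}\|\dot\theta_t\|^2,$$
which integrates to (4). By Cauchy–Schwarz and (4), for $t\le t'$,
$$(\Lambda_{t'}-\Lambda_t)^2\le\int_t^{t'}e^{-\lambda\tau}d\tau\int_t^{t'}e^{\lambda\tau}\|\dot\theta_\tau\|^2d\tau\le\frac{e^{-\lambda t}}\lambda\big(L(\theta_0)-L(\theta_{t'})\big).$$
Since $L\ge0$, convergence and both stated bounds follow.

In discrete time, let $\Psi_t(\theta)=L(\theta)+\sum_{\tau=1}^t\gamma(1-\gamma)^{-\tau}D(p_\tau,\theta)$. It differs from $(1-\gamma)^{-t}D(q_t,\theta)$ by a term free of $\theta$. Therefore
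$$\Psi_{t+1}(\theta_{t+1})=\Psi_t(\theta_{t+1})\le\Psi_t(\theta_t),$$
and induction gives (5). ∎

### D.2 Proof of Proposition 1

The $J_i$ are constant, so $\theta+\lambda^{-1}\sum_i\mu_i(q_i-l_i)J_i$ has derivative zero and equals $\theta_0$. Thus
$$\dot\theta=\sum_i\mu_i(l_i-p_i)J_i+\sum_i\mu_i(q_i-l_i)J_i=-\nabla L(\theta)-\lambda(\theta-\theta_0).$$
This is the gradient flow of a strongly convex function. ∎

### D.3 Residual Budgets

**Lemma 2.** *Along (3),*
$$\int_0^\infty\bar e\,dt\le\frac{\sqrt{L(\theta_0)/2}}{\lambda}.$$
*Every term with $\|\nabla f_i\|\le G$, whatever its weight, also satisfies $\int_0^t|e_i|\,d\tau\le(1+G\Lambda_t/4)/\lambda$.*

*Proof.* By (7) and $\sum_i\mu_i\le1$, we have $\dot D\le-\lambda(D+2\bar e^2)\le-2\lambda\sqrt{2D}\,\bar e$. So $\frac d{dt}\sqrt D\le-\sqrt2\lambda\bar e$ while $D>0$, and $\bar e=0$ when $D=0$. Integrating proves the first claim. The second follows from $\dot e_i=-\lambda e_i-\dot p_i$, together with $|e_i(0)|\le1$ and $|\dot p_i|\le G\|\dot\theta\|/4$. ∎

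## Appendix E: Proof of Theorem 3

### E.1 Upper Bound

The idea is to differentiate the flow with respect to the weights. The linearization of the invariant in Appendix D.2 is no longer conserved, but its drift is integrable in time.

**Linearization.** Let $\nu=\tilde\mu-\mu\ne0$, and consider the weights $\mu+\kappa\nu$ for $\kappa\in[0,1]$. Each has total mass at most $1$ and initial loss at most $L_0$. It suffices to bound $\xi=\partial_\kappa\theta$ uniformly in $t$ and $\kappa$. Fix $\kappa$ and write $\mu$ for the current weights. Put
$$\zeta_i=\partial_\kappa q_i,\qquad I=\sum_i\mu_ic_iJ_iJ_i^\top,\qquad E=\sum_i\mu_ie_i\nabla^2f_i.$$
Then $\|E\|\le H\bar e$. The derivatives start at zero and satisfy
$$\dot\xi=\sum_i\mu_i\zeta_iJ_i-I\xi+E\xi+\sum_i\nu_ie_iJ_i,\qquad\dot\zeta_i=-\lambda\big(\zeta_i-c_i\langle J_i,\xi\rangle\big).$$
Define
$$m_i=\mu_i\zeta_i+\nu_i(q_i-l_i),\qquad w=\xi+\frac1\lambda\sum_im_iJ_i.$$
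The equation for $\xi$ reads $\dot\xi=E\xi-\lambda^{-1}\sum_i\dot m_iJ_i$. It follows that
$$\dot w=E\xi+\frac1\lambda\sum_im_i\nabla^2f_i\,\dot\theta.\tag{10}$$
Substituting the definition of $w$ into the equation for $\xi$ also gives
$$\dot\xi=\lambda(w-\xi)-I\xi+E\xi+\sum_i\nu_i(l_i-p_i)J_i.\tag{11}$$

**The contracting part.** Let $Y^2=\sum_i\mu_i\zeta_i^2$. Using $2ab\le a^2+b^2$ and $c_i\le1/4$,
$$\frac d{dt}Y^2\le-\lambda Y^2+\frac\lambda4\,\xi^\top I\xi.$$
Set
$$Z^2=\|\xi\|^2+\frac8\lambda Y^2,\qquad W=2\|w\|+\frac{2G\|\nu\|_1}\lambda.$$
When we differentiate $Z^2$ using (11), the terms $\xi^\top I\xi$ cancel, leaving
$$\frac d{dt}Z^2\le-\lambda Z^2+\lambda ZW+2H\bar eZ^2.$$
So $\dot Z\le H\bar eZ$ whenever $Z\ge W$.

**The drifting part.** We have $\sum_i|m_i|\le Y+\|\nu\|_1\le\sqrt{\lambda/8}\,Z+\|\nu\|_1$. By (10), almost everywhere,
$$\dot W\le\Big(2H\bar e+\frac{H\|\dot\theta\|}{\sqrt{2\lambda}}\Big)Z+\frac{2H\|\nu\|_1}\lambda\|\dot\theta\|.$$

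**Conclusion.** The function $M=\max(Z,W)$ is locally Lipschitz, with $M_0=2G\|\nu\|_1/\lambda$. Using $\|\dot\theta\|\le G\bar e$ in the last term above, we obtain, almost everywhere,
$$\dot M\le\Big(2H\bar e+\frac{H\|\dot\theta\|}{\sqrt{2\lambda}}\Big)M+H\bar eM_0.$$
Let $a=H\sqrt{L_0}/\lambda$. Lemma 2 gives $\int H\bar e\le a/\sqrt2$, and Theorem 2 gives $H\Lambda_\infty/\sqrt{2\lambda}\le a/\sqrt2$. By Grönwall's inequality,
$$\|\xi\|\le M\le M_0\big(1+a/\sqrt2\big)e^{3a/\sqrt2}\le M_0e^{3a}.$$
Integrating over $\kappa$ proves the bound.

### E.2 Lower Bound and Failure of Weight Decay

Take $d=1$, $\theta_0=0$, $\Delta=\sqrt{L_0}/2$, and
$$f_1=\frac{G^2}H\Big(1-\cos\frac{H\theta}G\Big),\qquad f_2=G\theta,\qquad l=\Big(\frac12+\Delta,\,1\Big),\qquad\mu=(1-\varepsilon,\varepsilon).$$
The derivative bounds hold. Since $\mathrm{kl}(\frac12+\Delta\|\frac12)\le\log(1+4\Delta^2)<L_0$, the initial loss is at most $L_0$ for small $\varepsilon$.

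At $\varepsilon=0$ we have $\theta_t\equiv0$, $e_1=\Delta e^{-\lambda t}$ and $e_2=\frac12e^{-\lambda t}$. The derivative $\xi=\partial_\varepsilon\theta$ solves $\dot\xi=e^{-\lambda t}(H\Delta\xi+G/2)$. With $u=H\Delta/\lambda$,
$$\lim_{t\to\infty}\xi_t=\frac G{2\lambda}\cdot\frac{e^u-1}u\ge\frac G{2\lambda}e^{u/2}.$$
The weights change by $2\varepsilon$ in $\ell_1$, which gives the stated lower bound.

With static labels and weight decay, the flow is
$$\dot\theta=(1-\varepsilon)\big(H\Delta\theta+O(\theta^3)\big)-\lambda\theta+\varepsilon G\sigma(-G\theta).$$
If $\lambda<H\Delta$, there is $r>0$ such that the right side is positive on $[0,r]$ for all small $\varepsilon>0$. These trajectories all reach $r$, while the one with $\varepsilon=0$ stays at $0$. ∎

## Appendix F: Proofs for Deletion and Separation

### F.1 Proof of Theorem 4

Put $\delta=\lambda+\varepsilon/\lambda$, which we may assume is small. Let $\varphi=\sum_{i\notin S}\mu_ie_iJ_i$ be the force exerted by the added terms. By Lemma 2,
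$$\|\varphi\|\le G\varepsilon,\qquad\int_0^t\|\varphi\|\,d\tau\le\frac{G\varepsilon}\lambda\Big(1+\frac{G\Lambda_t}4\Big).\tag{12}$$
In the rest of this proof, $q$, $l$ and $p$ denote only the coordinates in $S$. Note that $\|q_t-l\|\le C\lambda t$. We will bound
$$X_t=\int_0^t\|\dot\theta_\tau-\dot\theta^\circ_\tau\|\,d\tau\ \ge\ \|\theta_t-\theta_t^\circ\|.$$

**Local equations.** Near $\theta^\circ$, regard $D_S$ as a function of $q$ and $z=\Phi(\theta)$. Let $v=-\nabla_zD_S$ and $W(q,\theta)=\nabla_z^2D_S$. Let $P(\theta)$ be the Jacobian of $\Phi$, and put $K=PP^\top$. Since $v=\sum_{i\in S}\mu_ie_i\nabla g_i$, the flow satisfies
$$\dot\theta=P^\top v+\varphi,\qquad\dot v=-\lambda v-WKv-WP\varphi.\tag{13}$$
The oracle satisfies the same equations with $\lambda=0$, $\varphi=0$ and $q=l$. Write $v_t^\circ$ for its value of $v$.

Let $Q$ be the segment from $l$ to $p(\theta^\circ)$. Since $W$ is affine in $q$, regularity makes $W(q,\theta^\circ)$ positive definite on $Q$. Use the norm $|v|^2=v^\top K(\theta^\circ)v$. By compactness, there are $m,\rho>0$ such that
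$$v^\top K(\theta^\circ)W(q,\theta)K(\theta)v\ge m|v|^2\quad\text{for all }v\tag{14}$$
whenever $\|\theta-\theta^\circ\|\le\rho$ and $\mathrm{dist}(q,Q)\le\rho$.

Choose $\rho_1\le\rho$ so that $\|\theta-\theta^\circ\|\le\rho_1$ implies $\|p(\theta)-p(\theta^\circ)\|\le\rho/2$. Choose $T$ so that $\|\theta_t^\circ-\theta^\circ\|\le\rho_1/2$ for $t\ge T$. By (13) and (14), $|v_t^\circ|\le Ce^{-mt}$ for $t\ge T$. In particular, the oracle's path has finite length.

**Up to time $T$.** On a compact neighborhood of the oracle's path, the velocity $\dot\theta$ differs from $-\nabla L_S(\theta)$ by $O(\lambda+\varepsilon)$. Grönwall's inequality gives $X_T\le C\delta$, and hence $|v_T-v_T^\circ|\le C\delta$.

**After time $T$.** Let $T^*>T$ be the first time at which $X_t=\rho_1/2$, and let $t\in[T,T^*)$. Then $\|\theta_t-\theta^\circ\|\le\rho_1$. By (6), $\mathrm{dist}(q_t,Q)\le\rho/2+C\lambda T\le\rho$, so (14) applies. Smoothness gives
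$$\|W(q_t,\theta_t)K(\theta_t)-W(l,\theta_t^\circ)K(\theta_t^\circ)\|\le C(\lambda t+X_t).$$
Put $u=v-v^\circ$. Subtracting the two copies of (13) yields, almost everywhere,
$$\frac d{dt}|u|\le-m|u|+C\big(\lambda(1+t)+X_t\big)e^{-mt}+C\|\varphi\|,$$
$$\dot X\le C|u|+CX_te^{-mt}+\|\varphi\|.$$
Before $T^*$, the length $\Lambda_t$ is at most the oracle's length plus $\rho_1$. So (12) gives $\int_0^t\|\varphi\|\le C\delta$. Integrate the first inequality to bound $\int_T^t|u|$, and substitute into the second:
$$X_t\le C\delta+C\int_T^tX_\tau e^{-m\tau}\,d\tau.$$
Grönwall's inequality gives $X_t\le C\delta$, with $C$ independent of $t$. For small $\delta$ this is less than $\rho_1/2$, so $T^*=\infty$. ∎

### F.2 Proof of Proposition 2

Write $u(\theta)=(\cos\theta,\sin\theta)$.

**Part 1.** Split term $i$ into two terms with labels $1$ and $0$ and weights $l_i/2$ and $(1-l_i)/2$. This leaves the flow of $\theta$ unchanged, and the initial loss is at most $1$. By Theorem 3, $\theta_\infty$ is Lipschitz in $l$.

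Now take $l=l^k$ and $\theta^*=2\pi k/3$. The secant slopes of $4\sigma$ on $[-\frac14,\frac14]$ lie in $[0.9,1]$. Hence
$$\big|128\,L'(\theta)+\sin(\theta^*-\theta)\big|\le0.1\,\|u(\theta)-u(\theta^*)\|.$$
For $|\theta^*-\theta|\le2\pi/3$, we have $|\sin(\theta^*-\theta)|\ge\frac12\|u(\theta)-u(\theta^*)\|$. So gradient flow on $L$ from $0$ converges to $\theta^*$. This limit is regular with $\Phi$ the identity, because the fit is exact and $f'\ne0$. Theorem 4 with $\varepsilon=0$ gives $|\theta_\infty-\theta^*|\le C\lambda$.

**Part 2.** Minimizing $L+\Omega$ is equivalent to maximizing $\langle l,u(\theta)\rangle-B(\theta)$, for a function $B$ that does not depend on $l$. The maximum value $\Gamma(l)$ is convex and $1$-Lipschitz. The unit vector $\hat u(l)=u(\hat\theta(l))$ is a subgradient of $\Gamma$ at $l$.

Let $o=(\frac12,\frac12)$, so that $\|l^k-o\|\le\frac1{16}$. Because $\hat\theta$ learns, every vector $v$ with $\|v\|=\frac12$ makes an angle of at most $\pi/3+0.1$ with some $\hat u(l^k)$. The cosine of this angle exceeds $0.4$. Therefore
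$$\Gamma(o+v)\ge\Gamma(l^k)+\langle\hat u(l^k),o+v-l^k\rangle\ge\Gamma(o)-\tfrac18+0.2>\Gamma(o).$$
So the minimum of $\Gamma$ on the disk of radius $\frac12$ about $o$ is attained at an interior point $l^*$. For small $t>0$, put $l_t=l^*-t\hat u(l^*)$. Then
$$0\ge\Gamma(l^*)-\Gamma(l_t)\ge t\,\langle\hat u(l_t),\hat u(l^*)\rangle.$$
Thus $\hat u$ turns by at least a right angle at points arbitrarily close to $l^*$, and $f(\hat\theta(l))=\hat u(l)/4$ is discontinuous there. ∎
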